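\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{R\'enyi Differentially Private Dual Averaging for Non-Smooth Regularized Optimization:\\ Optimal Rates for Nuclear Norm and Group Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex $C$-Lipschitz empirical loss plus a non-smooth regularizer $\lambda h$, over a ball of radius $R$, under $(\alpha,\epsilon)$-R\'enyi differential privacy (RDP). For $n$ records and $p$ parameters, the private ADMM of Chen and Lee has an excess risk bound of order $\sqrt p/n$. Geometric methods replace $\sqrt p$ by a Gaussian width. We show that the regularizer allows a polynomially better rate. For the nuclear norm on $p_1\times p_2$ matrices with $4\le s:=C^2/\lambda^2\le p_1\le p_2$, the minimax excess risk is
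\[
\Theta\Big(CR\,\min\Big\{1,\ \frac{s}{n}\sqrt{\frac{\alpha}{\epsilon}}+\frac{s\,p_2}{n^2}\,\frac{\alpha}{\epsilon}\Big\}\Big)
\]
whenever $\alpha\ge2$ and $\alpha\epsilon$ is at most a small constant times $s^2$. The size of the matrix thus enters only at order $1/n^2$. No logarithmic factor is hidden, and we assume no smoothness, strong convexity or spectral gap. The rate is attained by a dual averaging algorithm that has the same privacy guarantee and the same cost per iteration as the private ADMM. The analysis also covers the group lasso and the $L_1$ norm. A second algorithm shows, for every convex regularizer, that $p$ can be replaced in the $1/n$ term by the dimension of the largest flat piece of $\lambda h$ with slope at most $C$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A model fitted to personal records can reveal them, and private empirical risk minimization (ERM) asks how much accuracy must be given up to prevent this. For a dataset $D=(d_1,\dots,d_n)$ we consider the problem
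\begin{equation}\label{eq:problem}
\min_{x\in\X}\ F(x):=\frac1n\sum_{i=1}^n f(x,d_i)+\lambda h(x),
\qquad \X=\{x\in\R^p:\|x\|_2\le R\}.
\end{equation}
Here $\lambda>0$, the loss $f$ is convex and $C$-Lipschitz in $x$, and $h$ is a convex regularizer such as the nuclear norm or the $L_1$ norm. This includes the unconstrained problem when it has a minimizer of norm at most $R$. We measure the cost of $(\alpha,\epsilon)$-RDP in units of
\begin{equation}\label{eq:nu}
\nu:=\frac Cn\sqrt{\frac\alpha\epsilon}.
\end{equation}

Chen and Lee \cite{chenlee} solve such problems with ssADMM, a stochastic ADMM driven by subsampled gradients with Gaussian noise of variance $\sigma^2$. They prove that it is RDP, and bound its error after $T$ iterations by
\begin{equation}\label{eq:old}
O\Big(R\sqrt{(C^2+p\sigma^2)/T}\Big)+O(1/T).
\end{equation}
With calibrated noise this is $O(R\sqrt p\,\nu)$, the familiar optimal dependence on $p$ and $n$ when there is no regularizer \cite{bst}. The best improvement we know of that needs no further assumption on the loss replaces $R\sqrt p$ by the Gaussian width of a set containing the minimizer \cite{ttz}. For the nuclear norm, in the notation of the abstract, it gives $\tilde O(R\sqrt{sp_2}\,\nu)$.

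Neither bound uses the curvature of the regularizer. Noise should be costly at first order only along directions in which the objective can be flat. The nuclear norm is affine on the cone of positive semidefinite $r\times r$ matrices, but the loss needs a gradient of norm $\lambda\sqrt r$ to cancel its slope there. So only $r\le C^2/\lambda^2$ can matter, however large the matrix is. The difficulty is that the flat directions depend on the private data, move during the run, and need not be separated from the others by a spectral gap.

We give two algorithms. The first is a subsampled version of regularized dual averaging \cite{xiao}, which we call ssRDA. It thresholds a running sum of noisy gradients. This sum has few large singular values at all times, so the noise splits into a low-dimensional part and a part whose effect is quadratic. The second algorithm handles arbitrary convex regularizers. It runs ssRDA once to confine the minimizer to a thin set, and once more inside that set.

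Our contributions are the following.
\begin{itemize}
\item For sums of nuclear norms of blocks, which include the group lasso and the $L_1$ norm, we replace $p$ in the leading term of \eqref{eq:old} by a number $k\le\min\{p,(C/\lambda)^4\}$. The privacy guarantee is unchanged (Theorems~\ref{thm:privacy} and~\ref{thm:main}).
\item For every convex regularizer, we obtain excess risk $O(R\sqrt{k_h+1}\,\nu)$ plus a term of order $\nu^2$, where $k_h$ is the dimension of the largest flat piece that a $C$-Lipschitz loss can expose (Theorem~\ref{thm:general}).
\item We prove a lower bound for all RDP algorithms (Theorem~\ref{thm:lower}). For the nuclear norm it matches both terms of our upper bound up to absolute constants, for all matrix sizes, all $n$ and all $\lambda\le C/2$, under a condition on $\alpha\epsilon$. A version for $(\epsilon,\delta)$-differential privacy follows from the same proof.
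\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algorithm} presents the algorithms, Section~\ref{sec:optimal} states the lower bound and compares rates, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Related Work}
\label{sec:related}

Private ERM is usually solved by perturbing the output, the objective \cite{cms,kst} or the gradients \cite{bst}; see \cite{cortild,watkins} for recent work on objective perturbation. Composite objectives have been treated by proximal gradient methods \cite{wyx}, by coordinate descent \cite{mangold}, and by ADMM \cite{chenlee,xu,cyffers,chan}. These papers improve the running time or the privacy accounting, or exploit regularity of the loss.

The closest results to ours are the Gaussian width bounds of Talwar, Thakurta and Zhang \cite{ttz} for constrained problems, and those of Kumar and Deisenroth \cite{kumar} for generalized linear models with sparsity-inducing penalties. Other ways to reduce the dependence on dimension restrict the loss, for example to generalized linear models \cite{song}, to gradients near a fixed subspace \cite{li}, or to sparse gradients \cite{ghazi}. Rates faster than $1/n$ are known under strong convexity or a growth condition \cite{bst,ald}. We assume none of these.

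Dual averaging is due to Nesterov \cite{nesterov} and its regularized form to Xiao \cite{xiao}. It has been used for private training with correlated noise \cite{kairouz}. The split of a non-smooth function into smooth and sharp directions underlies the theory of partial smoothness \cite{lewis}. Lee and Wright \cite{leewright} and Duchi and Ruan \cite{duchiruan} showed that dual averaging identifies the active manifold or the active constraints near a nondegenerate solution. These ideas motivate our algorithm. Our bounds differ in that they hold for every $T$, uniformly over all losses, including degenerate ones.

Our lower bound uses the fingerprinting method \cite{buv,dssuv}, with padding as in \cite{bst} and repeated records as in \cite{su}. What we add is its embedding along the flat and the curved directions of the regularizer.

\section{Preliminaries}
\label{sec:prelim}

Two datasets of size $n$ are \emph{neighboring} if they differ in one record. We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm. The symbols $O$, $\Omega$ and $\Theta$ in our results hide absolute constants only.

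\subsection{R\'enyi Differential Privacy}

\begin{definition}[RDP \cite{mironov}]
Let $\alpha>1$. A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if its output laws $P,Q$ on any two neighboring datasets satisfy $\E_Q[(dP/dQ)^\alpha]\le e^{(\alpha-1)\epsilon}$. It is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon Q(E)+\delta$ for all such $P,Q$ and all events $E$.
\end{definition}

\begin{lemma}[Basic properties \cite{mironov}]\label{lem:basic}
Adding $\mathcal N(0,\sigma^2I)$ to a query of $L_2$ sensitivity $\Delta_2$ is $(\alpha,\alpha\Delta_2^2/(2\sigma^2))$-RDP. Under adaptive composition at a fixed order $\alpha$, the parameters $\epsilon$ add. An $(\alpha,\epsilon)$-RDP mechanism is $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP for every $\delta\in(0,1)$.
\end{lemma}

\begin{lemma}[Subsampling \cite{wbk}]\label{lem:sub}
Suppose that $\mathcal M$ is $(j,\epsilon_0(j))$-RDP for all integers $j\ge2$. Run it on $m=qn$ records drawn without replacement. For every integer $\alpha\ge2$, the result is $(\alpha,\epsilon_q(\alpha))$-RDP with
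\begin{equation}\label{eq:sub}
\epsilon_q(\alpha)=\frac{1}{\alpha-1}\log\Big(1+q^2\binom\alpha2\min\{4(e^{\epsilon_0(2)}-1),2e^{\epsilon_0(2)}\}+2\sum_{j=3}^\alpha q^j\binom\alpha j e^{(j-1)\epsilon_0(j)}\Big).
\end{equation}
\end{lemma}

\subsection{Regularized Empirical Risk Minimization}

We make two assumptions throughout.
\begin{itemize}
\item \textbf{Convexity.} The functions $f(\cdot,d)$ and $h$ are finite and convex on $\R^p$.
\item \textbf{Bounded gradient.} We have access to a subgradient $\nabla f(x,d)$ with $\|\nabla f(x,d)\|_2\le C$ for all $x\in\X$ and all $d$.
\end{itemize}
Differentiability is not required. Let $x^*$ be a minimizer of \eqref{eq:problem}. The \emph{excess risk} of a random output $\hat x\in\X$ is $\E F(\hat x)-F(x^*)$.

\subsection{Block Nuclear Norms}
\label{sec:block}

Let $x=(x_1,\dots,x_N)$ consist of $N$ matrices of size $p_1\times p_2$, where $p_1\le p_2$ and $p=Np_1p_2$. The singular values of $x$ are the $Np_1$ singular values of its blocks. The \emph{block nuclear norm} $\|x\|_*$ is their sum, and its dual norm $\|x\|_\op$ is their maximum. The case $N=1$ is the nuclear norm, $p_1=1$ is the group lasso, and $p_1=p_2=1$ is the $L_1$ norm.

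When $h=\|\cdot\|_*$ we assume $\lambda\le C$, since otherwise $0$ is optimal. We then set
\begin{equation}\label{eq:skw}
s=\min\{Np_1,\ C^2/\lambda^2\},\qquad k=s\min\{s,p_1\},\qquad w=p_2+\log N .
\end{equation}
The inequality $F(x^*)\le F(0)$ gives $\lambda\|x^*\|_*\le CR$. Also $\|x^*\|_*\le\sqrt{Np_1}\,R$. Hence
\begin{equation}\label{eq:xstar}
\|x^*\|_*\le\sqrt s\,R .
\end{equation}

The soft-thresholding operator $\mathcal S_\Lambda$ replaces each singular value $u$ by $(u-\Lambda)_+$. The number $\|\mathcal S_\Lambda(y)\|_2$ is the distance from $y$ to $\{\|\cdot\|_\op\le\Lambda\}$, so it is $1$-Lipschitz in $y$. Put $z=\mathcal S_\Lambda(y)$ and $W=y-z$, so that $W$ is $y$ with its singular values clipped at $\Lambda$. Then
\begin{equation}\label{eq:split}
\ip yx-\Lambda\|x\|_*=\ip zx+\big[\ip Wx-\Lambda\|x\|_*\big].
\end{equation}
The bracket is never positive, and it vanishes when $x$ is a nonnegative multiple of $z$. It follows that
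\begin{equation}\label{eq:closed}
\argmax_{x\in\X}\Big\{\ip yx-\Lambda\|x\|_*-\frac\mu2\|x\|_2^2\Big\}=\frac{z}{\max\{\mu,\|z\|_2/R\}},
\qquad
\max_{x\in\X}\big\{\ip yx-\Lambda\|x\|_*\big\}=R\|z\|_2 .
\end{equation}

\section{Algorithm}
\label{sec:algorithm}

Both algorithms access the data only through noisy gradients. The first is efficient and has explicit rates. The second shows how far the improvement extends beyond block nuclear norms.

\subsection{R\'enyi differentially private subsampled dual averaging}

Algorithm~\ref{alg:rda} takes a compact convex domain $\mathcal K\subseteq\X$ and a quadratic $\omega(x)=\frac12\ip{x-x_0}{M(x-x_0)}$ with $M\succ0$. Except in Section~\ref{sec:two}, we use $\mathcal K=\X$ and $\omega(x)=\frac12\|x\|_2^2$. For block nuclear norms, \eqref{eq:closed} then computes $x^t$ by one soft-thresholding and one rescaling.

The gradients are sampled and perturbed exactly as in ssADMM. There are three differences: (i) thresholding is applied to the accumulated gradient, in which the noise has been averaged; (ii) the weights grow linearly, which avoids a factor $\log T$; (iii) the threshold starts at $\lambda\tau^2$, which keeps early noise from activating many directions.

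\begin{algorithm}[H]
\caption{RDP subsampled regularized dual averaging (ssRDA)}
\label{alg:rda}
\begin{algorithmic}[1]
\State \textbf{Input}: dataset $D$, batch size $m$, iterations $T$, parameters $\sigma,\mu>0$ and $\tau\ge0$, domain $\mathcal K$, quadratic $\omega$.
\State \textbf{Initialize}: $y^0=0$, $A_0=\tau^2$.
\For{$t=1,\dots,T$}
\State $a_t\gets t+\tau$, \quad $A_t\gets A_{t-1}+a_t$
\State $x^t\gets\argmax_{x\in\mathcal K}\{\ip{y^{t-1}}{x}-\lambda A_th(x)-\mu\omega(x)\}$ \Comment{primal variable}
\State Draw a batch $B_t$ of $m$ records without replacement.
\State $g_t\gets\frac1m\sum_{d\in B_t}\nabla f(x^t,d)$
\State $\tilde g_t\gets g_t+\gamma_t$, where $\gamma_t\sim\mathcal N(0,\sigma^2I_p)$ \Comment{noisy gradient}
\State $y^t\gets y^{t-1}-a_t\tilde g_t$ \Comment{dual variable}
\EndFor
\State \textbf{Output}: $\bar x=\bar A^{-1}\sum_{t=1}^Ta_tx^t$, where $\bar A=\sum_{t=1}^Ta_t$.
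\end{algorithmic}
\end{algorithm}

The privacy guarantee and its proof are those of ssADMM \cite{chenlee}.

\begin{theorem}\label{thm:privacy}
Let $\epsilon_0(j)=2jC^2/(m\sigma)^2$ and $q=m/n$. Algorithm~\ref{alg:rda} is $(\alpha,T\epsilon_q(\alpha))$-RDP for every integer $\alpha\ge2$, even if all $\tilde g_t$ are released. If $m=n$, it is $(\alpha,T\epsilon_0(\alpha))$-RDP for every real $\alpha>1$.
\end{theorem}

\begin{proof}
The point $x^t$ is a function of $\tilde g_1,\dots,\tilde g_{t-1}$. Given $x^t$, the batch gradient has sensitivity at most $2C/m$. Apply Lemmas~\ref{lem:basic} and~\ref{lem:sub} to each iteration and compose.
\end{proof}

Our main upper bound is part (b) of the next theorem. Part (a) is the standard guarantee for dual averaging, and shows that the rate \eqref{eq:old} remains available.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:rda} with any $m$, $T$ and $\sigma$, and with $\mu=(T+\tau)G\sqrt T/R$, where $\tau$ and $G$ are as follows.
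\begin{itemize}
\item[(a)] For any convex $h$, take $\tau=0$ and $G^2=C^2+p\sigma^2$. Then $\E F(\bar x)-F(x^*)\le2RG/\sqrt T$.
\item[(b)] For $h=\|\cdot\|_*$, take $\tau=800\,w\sigma^2/\lambda^2$ and $G^2=C^2+4096\,k\sigma^2$. Then
\[
\E F(\bar x)-F(x^*)\le 2R\sqrt{\frac{C^2+4096\,k\sigma^2}{T}}+3200\,\frac{R\sqrt s\,w\,\sigma^2}{\lambda T}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $h=\|\cdot\|_*$, $\alpha>1$ and $\epsilon>0$. There is an $(\alpha,\epsilon)$-RDP algorithm with excess risk
\begin{equation}\label{eq:upper}
O\Big(R\min\Big\{C,\ \sqrt p\,\nu,\ \sqrt k\,\nu+\frac{\sqrt s\,(p_2+\log N)\,\nu^2}{\lambda}\Big\}\Big).
\end{equation}
\end{corollary}

\begin{proof}
The output $0$ has excess risk at most $CR$. For the other two entries, take $m=n$, $T=\lceil C^2/(k\nu^2)\rceil$ and $\sigma^2=2T\nu^2$ in Theorems~\ref{thm:privacy} and~\ref{thm:main}, and note that $k\le p$. Which entry is smallest does not depend on the data.
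\end{proof}

Subsampling gives the same rate from $O(\epsilon n^2)$ gradient evaluations. Let $\alpha\ge2$ be an integer, $n\ge\alpha^2$ and $\epsilon n^2\ge27$. Take $m=1$, $\sigma^2=2\alpha C^2$ and $T=\lfloor\epsilon n^2/27\rfloor$, so that $\epsilon_0(j)=j/\alpha$. In \eqref{eq:sub} the quadratic term is at most $7(\alpha-1)q^2$, and the last term is at most $\frac2e\sum_{j\ge3}(eq\alpha)^j/j!\le20(\alpha-1)q^2$. Thus $T\epsilon_q(\alpha)\le\epsilon$, while $C^2/T\le\sigma^2/T\le108\nu^2$.

\subsection{R\'enyi differentially private two-stage algorithm}
\label{sec:two}

Now let $h$ be any convex function. For $g\in\R^p$ and $\theta\ge0$, define
\[
H_g(x)=\ip gx+\lambda h(x),\qquad
\mathcal L_\theta(g)=\{x\in\X:H_g(x)\le\min\nolimits_{\X}H_g+\theta R\}.
\]

\begin{definition}[Flat dimension]
$k_h=\max\{\dim\mathcal L_0(g):\|g\|_2\le C\}$.
\end{definition}

The function $h$ is affine on each set $\mathcal L_0(g)$. So $k_h\le1$ for every strictly convex norm, such as the $L_r$ and Schatten-$r$ norms with $1<r<\infty$.

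\begin{lemma}\label{lem:thin}
There are $\theta\in(0,C]$ and finitely many affine subspaces of dimension at most $k_h$ with the following property. Whenever $\|g'\|_2\le C+\theta$, the set $\mathcal L_\theta(g')$ lies within distance $R/\sqrt p$ of one of these subspaces.
\end{lemma}

\begin{proof}
Let $\|g\|_2\le C$. By compactness and continuity, there is $\theta_g>0$ such that $\mathcal L_{\theta_g}(g)$ lies within $R/\sqrt p$ of $\mathcal L_0(g)$. If $\|g'-g\|_2\le\theta_g/3$, then $|H_g-H_{g'}|\le\theta_gR/3$ on $\X$, so $\mathcal L_{\theta_g/3}(g')\subseteq\mathcal L_{\theta_g}(g)$. Cover $\{\|g\|_2\le C\}$ by finitely many open balls with centers $g$ and radii $\theta_g/6$. Let $\theta$ be the minimum of $C$ and these radii, and take the affine hulls of the corresponding sets $\mathcal L_0(g)$.
\end{proof}

The number $\theta$ and the subspaces depend only on $h,\lambda,C,R$, and are therefore public. Localizing before optimizing is a familiar device in private ERM \cite{bst}. Algorithm~\ref{alg:two} localizes by means of the dual variable.

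\begin{algorithm}[H]
\caption{RDP two-stage dual averaging}
\label{alg:two}
\begin{algorithmic}[1]
\State \textbf{Input}: dataset $D$, and $\theta$ from Lemma~\ref{lem:thin}.
\State \textbf{Initialize}: $m=n$, $\tau=0$, $T=\lceil C^2/\nu^2\rceil$, $\sigma^2=4T\nu^2$, $G_1^2=C^2+p\sigma^2$, $G_2^2=C^2+(k_h+1)\sigma^2$.
\State Run Algorithm~\ref{alg:rda} on $\X$ with $\omega=\frac12\|\cdot\|_2^2$ and $\mu=T^{3/2}G_1/R$.
\State $\hat g\gets-y^T/\bar A$. If $\|\hat g\|_2>C+\theta$, reset $\hat g\gets0$.
\State $\mathcal K\gets\mathcal L_\theta(\hat g)$. Let $x_0$ be its point of least norm.
\State Let $P$ project orthogonally onto the directions of the first subspace in Lemma~\ref{lem:thin} that fits $\mathcal K$.
\State Run Algorithm~\ref{alg:rda} on $\mathcal K$ with center $x_0$, $M=P+p(I-P)$ and $\mu=T^{3/2}G_2/(\sqrt8R)$.
\State \textbf{Output}: the result $\bar x$ of the second run.
\end{algorithmic}
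\end{algorithm}

\begin{theorem}\label{thm:general}
For every convex $h$, Algorithm~\ref{alg:two} is $(\alpha,\epsilon)$-RDP and
\[
\E F(\bar x)-F(x^*)\le13R\sqrt{k_h+1}\;\nu+1700\,CR\,\frac{p\,\nu^2}{\theta^2}.
\]
\end{theorem}

\begin{proof}
Each run is $(\alpha,\epsilon/2)$-RDP by Theorem~\ref{thm:privacy}, and the runs compose. The risk bound is proved in Appendix~\ref{app:general}.
\end{proof}

In this generality $\theta$ is not explicit, and we make no claim about running time.

\section{Optimality Results}
\label{sec:optimal}

\subsection{Lower bound}

The hard instances have linear losses, so the bound also holds for smooth losses.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds. Let $h=\|\cdot\|_*$, $\lambda\le C/2$, $\alpha\ge2$ and $\alpha\epsilon\le c_0k$. Let $f(x,d)=-\ip dx$ for $\|d\|_2\le C$. Every $(\alpha,\epsilon)$-RDP algorithm with output in $\X$ has, on some dataset of size $n$, excess risk
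\begin{equation}\label{eq:lower}
\Omega\Big(R\min\Big\{C,\ \sqrt p\,\nu,\ \sqrt k\,\nu+\frac{\sqrt s\,p_2\,\nu^2}{\lambda}\Big\}\Big).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The bounds \eqref{eq:upper} and \eqref{eq:lower} agree up to a constant if $\log N\le p_2$, which always holds for the nuclear norm. Since $s\le k$, they also agree if $\nu\log N\le\lambda$. For the $L_1$ norm and the group lasso, the latter condition reads $n\ge(C/\lambda)\sqrt{\alpha/\epsilon}\,\log N$.

To obtain the formula in the abstract, put $N=1$ and $s=C^2/\lambda^2\le p_1$. Then $k=s^2$, and the entry $\sqrt p\,\nu$ can be dropped at the cost of a factor $2$, by \eqref{eq:compare} below.

\begin{proposition}\label{prop:approx}
Let $h=\|\cdot\|_*$, $0<\epsilon'\le1$ and $0<\delta\le1/(16n^2p)$. Put $\nu=C\sqrt{\log(1/\delta)}/(n\epsilon')$. Then \eqref{eq:upper} is attained under $(\epsilon',\delta)$-DP. If $\lambda\le C/2$ and $2\log(1/\delta)\le c_0k$, then \eqref{eq:lower} holds for all $(\epsilon',\delta)$-DP algorithms with output in $\X$.
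\end{proposition}

\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

\subsection{Comparison with baselines}

Table~\ref{tab:rates} compares the bounds for the nuclear norm. The Gaussian width bound is applied to the nuclear norm ball given by \eqref{eq:xstar}. Our dimension-dependent term is the square of that bound.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Method & Excess risk divided by $CR$ & $p_1=p_2=n$, $s$ constant\\
\midrule
ssADMM \cite{chenlee} & $O(\sqrt{p_1p_2}/n)$ & $O(1)$\\
Gaussian width \cite{ttz} & $\tilde O(\sqrt{sp_2}/n)$ & $\tilde O(n^{-1/2})$\\
ssRDA & $O(s/n+sp_2/n^2)$ & $O(n^{-1})$\\
\bottomrule
\end{tabular}
\caption{Nuclear norm penalty with $s=C^2/\lambda^2\le p_1$. Privacy parameters are treated as constants.}
\label{tab:rates}
\end{table}

There is no gain for square matrices with $\lambda\le C/\sqrt{p_1}$. There $k=p$, and Theorem~\ref{thm:lower} shows that none is possible. Where there is a gain, it cannot be obtained from a better worst-case bound for the constrained problem, because the Gaussian width is tight for that problem.

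\begin{proposition}\label{prop:constraint}
Let $N=1$, $\alpha\ge2$ and $\alpha\epsilon\le c_0k$. Consider minimizing $C$-Lipschitz linear losses, with no penalty, over $\{x\in\X:\|x\|_*\le\sqrt sR\}$. Every $(\alpha,\epsilon)$-RDP algorithm with output in this set has worst-case excess risk $\Omega(R\min\{C,\sqrt{sp_2}\,\nu\})$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The $1/n$ cost of privacy in regularized ERM is bounded in terms of the flat pieces of the regularizer that a Lipschitz loss can expose. The remaining directions contribute only at order $1/n^2$. For the nuclear norm we determined both terms up to absolute constants, and attained them with the same noisy gradients that ssADMM uses.

Some cases remain open. Our bounds for block norms need not match when $\log N>\max\{p_2,\lambda/\nu\}$, and the lower bound requires $\alpha\ge2$ and $\alpha\epsilon\le c_0k$. We have not optimized the constants or evaluated the algorithms experimentally.

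\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The weights satisfy
\begin{equation}\label{eq:weights}
A_t=\tau^2+t\tau+\frac{t(t+1)}2\ge\frac{a_t^2}{2},\qquad \bar A\ge\frac{Ta_T}{2}.
\end{equation}
Define
\[
\Phi_t(y)=\max_{x\in\mathcal K}\{\ip yx-\lambda A_th(x)-\mu\omega(x)\},\qquad
\beta_t=\Phi_t(y^t)-\Phi_t(y^{t-1})-\ip{y^t-y^{t-1}}{x^t}.
\]
The first lemma is the usual analysis of dual averaging \cite{nesterov,xiao}.

\begin{lemma}\label{lem:regret}
Suppose that $\tau=0$ or $h\ge0$. For every realization and every $u\in\mathcal K$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^Ta_t\big[\ip{\tilde g_t}{x^t-u}+\lambda h(x^t)-\lambda h(u)\big]\le\lambda\tau^2h(u)+\mu\omega(u)+\sum_{t=1}^T\beta_t,
\end{equation}
and $\beta_t\le a_t^2\ip{\tilde g_t}{M^{-1}\tilde g_t}/(2\mu)$. If $x^*\in\mathcal K$, then
\begin{equation}\label{eq:master}
\E F(\bar x)-F(x^*)\le\frac{2}{Ta_T}\Big(\lambda\tau^2h(x^*)+\mu\omega(x^*)+\sum_{t=1}^T\E\beta_t\Big).
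\end{equation}
\end{lemma}

\begin{proof}
The point $x^t$ attains $\Phi_t(y^{t-1})$, so $\Phi_t(y^{t-1})\le\Phi_{t-1}(y^{t-1})-\lambda a_th(x^t)$. Hence
\[
\Phi_t(y^t)\le\Phi_{t-1}(y^{t-1})-a_t\big[\ip{\tilde g_t}{x^t}+\lambda h(x^t)\big]+\beta_t .
\]
Sum over $t$, and use $\Phi_0(0)\le0$ and $\Phi_T(y^T)\ge\ip{y^T}{u}-\lambda A_Th(u)-\mu\omega(u)$. This gives \eqref{eq:regret}.

By strong concavity of the problem defining $x^t$, we have $\beta_t\le\max_v\{-a_t\ip{\tilde g_t}{v}-\frac\mu2\ip v{Mv}\}$, which is the stated bound. Finally, the conditional mean of $\tilde g_t$ given the past is a subgradient of the empirical loss at $x^t$. Taking $u=x^*$ and expectations, and using convexity and \eqref{eq:weights}, gives \eqref{eq:master}.
\end{proof}

For part (a), insert $\omega(x^*)\le R^2/2$ and $\E\beta_t\le a_T^2G^2/(2\mu)$ into \eqref{eq:master}. The choice of $\mu$ gives
\begin{equation}\label{eq:balance}
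\frac{2}{Ta_T}\Big(\frac{\mu R^2}{2}+\frac{Ta_T^2G^2}{2\mu}\Big)=\frac{2RG}{\sqrt T}.
\end{equation}

Part (b) needs a better bound on $\beta_t$. Fix $y$ and $\Lambda>0$. Let $r_b$ be the number of singular values of the block $y_b$ that exceed $\Lambda/2$, and let $r_\Lambda(y)=\sum_br_b$. Let $\Pi_b$ and $\Pi_b'$ project onto the corresponding left and right singular subspaces. The map $P_ye=(\Pi_be_b\Pi_b')_{b\le N}$ is an orthogonal projection on $\R^p$, and
\begin{equation}\label{eq:rankP}
\operatorname{rank}P_y=\sum_br_b^2\le\min\{r_\Lambda(y)^2,\ p_1r_\Lambda(y)\}.
\end{equation}

\begin{lemma}[Flat and curved directions]\label{lem:stability}
Let $\Phi(y)=\max_{x\in\X}\{\ip yx-\Lambda\|x\|_*-\frac\mu2\|x\|_2^2\}$, and let $x$ be the maximizer at $y$. For all $g,e\in\R^p$ and $y'=y+g+e$,
\[
\Phi(y')-\Phi(y)-\ip{g+e}{x}\le\frac{\|g+P_ye\|_2^2}{2\mu}+\frac{4\|e\|_\op^2}{\Lambda}\,R\sqrt{r_\Lambda(y')}.
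\]
\end{lemma}

\begin{proof}
Let $z$ and $W$ be as in \eqref{eq:split}, and put $Q(u)=\ip zu-\frac\mu2\|u\|_2^2$. By \eqref{eq:split} and \eqref{eq:closed}, $x$ maximizes $Q$ over $\X$ and $\Phi(y)=Q(x)$. Let $x'$ be the maximizer at $y'$. Then $Q(x')\le Q(x)-\frac\mu2\|x'-x\|_2^2$, so the left side of the claim is at most
\[
\ip{g+e}{x'-x}-\frac\mu2\|x'-x\|_2^2+\ip W{x'}-\Lambda\|x'\|_* .
\]
Since $x$ is a multiple of $z$, we have $P_yx=x$ and $\ip{e-P_ye}{x}=0$. The last expression therefore equals
\begin{equation}\label{eq:twoparts}
\Big[\ip{g+P_ye}{x'-x}-\frac\mu2\|x'-x\|_2^2\Big]+\Big[\ip{W+e-P_ye}{x'}-\Lambda\|x'\|_*\Big].
\end{equation}
The first bracket is at most $\|g+P_ye\|_2^2/(2\mu)$.

For the second, put $\kappa=\|e\|_\op/\Lambda$. In bases adapted to $\Pi_b$ and $\Pi_b'$, block $b$ of $W+e-P_ye$ has the form
\[
\begin{pmatrix}W_{11}&e_{12}\\ e_{21}&W_{22}+e_{22}\end{pmatrix},
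\qquad \|W_{11}\|_\op\le\Lambda,\quad\|W_{22}\|_\op\le\Lambda/2,\quad\|e_{ij}\|_\op\le\kappa\Lambda,
\]
where some parts may be empty. Its operator norm is at most $\Lambda$ times the top eigenvalue of $\left(\begin{smallmatrix}1&\kappa\\ \kappa&1/2+\kappa\end{smallmatrix}\right)$. That eigenvalue is at most $1+4\kappa^2$. Indeed, $\frac12-\kappa+4\kappa^2\ge\frac14$ for all $\kappa$, so $\left(\begin{smallmatrix}4\kappa^2&-\kappa\\ -\kappa&1/2-\kappa+4\kappa^2\end{smallmatrix}\right)$ is positive semidefinite.

The second bracket in \eqref{eq:twoparts} is thus at most $4\kappa^2\Lambda\|x'\|_*$. By \eqref{eq:closed}, $x'$ has at most $r_\Lambda(y')$ nonzero singular values, so $\|x'\|_*\le R\sqrt{r_\Lambda(y')}$.
\end{proof}

Next we bound the number of large singular values. The gradients depend on the earlier noise, but the argument uses only their norms.

\begin{lemma}[Few large singular values]\label{lem:rank}
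Let $\tau=800w\sigma^2/\lambda^2$, $1\le t\le T$ and $j\in\{t-1,t\}$. Then
\[
\E\big[r_{\lambda A_t}(y^j)^2\big]\le(64s)^2,\qquad \E\|\gamma_t\|_\op^4\le(25w\sigma^2)^2 .
\]
\end{lemma}

\begin{proof}
The operator norm of a standard Gaussian $p_1\times p_2$ matrix exceeds $\sqrt{p_1}+\sqrt{p_2}+u$ with probability at most $e^{-u^2/2}$ \cite[Theorem II.13]{ds}. Let $Z\sim\mathcal N(0,I_p)$. Since $2\sqrt{p_2}+\sqrt{2\log N}\le3\sqrt w$, a union bound over the blocks gives
\[
\Pr[\|Z\|_\op>3\sqrt w+u]\le e^{-u^2/2}\qquad(u\ge0).
\]
Using $\int_0^\infty4u^3e^{-u^2/2}du=8$ and $w\ge1$, we obtain
\begin{equation}\label{eq:gauss}
(\E\|Z\|_\op^4)^{1/4}\le3\sqrt w+8^{1/4}\le5\sqrt w,\qquad \E(\|Z\|_\op-5\sqrt w)_+^4\le8e^{-2w}.
\end{equation}
The first of these is the second claim.

The vector $\bar\gamma=A_t^{-1}\sum_{i\le j}a_i\gamma_i$ has the law of $\bar\sigma Z$, where by \eqref{eq:weights}
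\[
\bar\sigma^2\le\frac{\sigma^2a_t}{A_t}\le\frac{2\sigma^2}{\tau}=\frac{\lambda^2}{400w}.
\]
So $5\sqrt w\,\bar\sigma\le\lambda/4$. Let $\zeta=\|\mathcal S_{\lambda/4}(\bar\gamma)\|_2$. There are $Np_1\le e^w$ singular values, so \eqref{eq:gauss} gives
\[
\E\zeta^4\le(Np_1)^2\,\bar\sigma^4\cdot8e^{-2w}\le8\bar\sigma^4\le C^4 .
\]
We have $\|A_t^{-1}\sum_{i\le j}a_ig_i\|_2\le C$ for every realization. The Lipschitz property from Section~\ref{sec:block} then yields
\[
\frac\lambda4\sqrt{r_{\lambda A_t}(y^j)}\le\|\mathcal S_{\lambda/4}(y^j/A_t)\|_2\le C+\zeta .
\]
By Minkowski's inequality, $\E[r_{\lambda A_t}(y^j)^2]\le(8C/\lambda)^4=(64C^2/\lambda^2)^2$. Since also $r_{\lambda A_t}(y^j)\le Np_1$, the first claim follows.
\end{proof}

To prove part (b), apply Lemma~\ref{lem:stability} with $\Lambda=\lambda A_t$, $y=y^{t-1}$, $g=-a_tg_t$ and $e=-a_t\gamma_t$. Write $P=P_{y^{t-1}}$. As $a_t^2/A_t\le2$,
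\[
\beta_t\le\frac{a_t^2}{2\mu}\|g_t+P\gamma_t\|_2^2+\frac{8R}{\lambda}\|\gamma_t\|_\op^2\sqrt{r_{\lambda A_t}(y^t)} .
\]
The noise $\gamma_t$ is independent of $(g_t,P)$. By \eqref{eq:rankP} and Lemma~\ref{lem:rank},
\[
\E\|g_t+P\gamma_t\|_2^2\le C^2+\sigma^2\min\{4096s^2,\ 64sp_1\}\le G^2 .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:rank}, the second term in the bound on $\beta_t$ has expectation at most
\[
\frac{8R}\lambda\cdot25w\sigma^2\cdot8\sqrt s=2\lambda\tau\sqrt sR .
\]
Combining \eqref{eq:master}, \eqref{eq:balance} and \eqref{eq:xstar}, and using $\tau+2T\le2a_T$, we get
\[
\E F(\bar x)-F(x^*)\le\frac{2RG}{\sqrt T}+\frac{2\lambda\sqrt sR\,\tau(\tau+2T)}{Ta_T}\le\frac{2RG}{\sqrt T}+\frac{4\lambda\sqrt sR\,\tau}{T}.
\]
Substituting the value of $\tau$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

The parameters satisfy
\[
G_1^2\le5pT\nu^2,\qquad G_2^2\le5(k_h+1)T\nu^2,\qquad \sum_ta_t^2/\bar A^2\le4/T .
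\]

\emph{First run.} Let $\hat g=\bar A^{-1}\sum_ta_t\tilde g_t$ be the vector before any reset. Define
\[
Y_0=\frac1{\bar A}\sum_ta_t\big[\ip{\tilde g_t}{x^t}+\lambda h(x^t)\big],\quad
Y_1=\frac1{\bar A}\Big(\frac{\mu R^2}2+\sum_t\frac{a_t^2\|\tilde g_t\|_2^2}{2\mu}\Big),\quad
Y_2=\frac1{\bar A}\sum_ta_t\ip{\gamma_t}{x^t-x^*}.
\]
Inequality \eqref{eq:regret} holds for all $u\in\X$ at once, so $Y_0-\min_\X H_{\hat g}\le Y_1$. Since $m=n$, each $g_t$ is an exact subgradient of the empirical loss. Hence
\[
Y_0-H_{\hat g}(x^*)\ge\frac1{\bar A}\sum_ta_t[F(x^t)-F(x^*)]+Y_2\ge Y_2 .
\]
Therefore $H_{\hat g}(x^*)-\min_\X H_{\hat g}\le Y_1-Y_2$.

For a fixed $g$ with $\|g\|_2\le C$, the Gaussian moment formula gives
\[
\E\|g+\gamma_t\|_2^4=(\|g\|_2^2+p\sigma^2)^2+4\sigma^2\|g\|_2^2+2p\sigma^4\le3G_1^4 .
\]
By Minkowski's inequality, $(\E Y_1^2)^{1/2}\le(1+\sqrt3)RG_1/\sqrt T\le7R\sqrt p\,\nu$. The terms of $Y_2$ are martingale differences, so $(\E Y_2^2)^{1/2}\le4R\sigma/\sqrt T=8R\nu$. Moreover,
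\[
\E(\|\hat g\|_2-C)_+^2\le\E\Big\|\bar A^{-1}\sum_ta_t\gamma_t\Big\|_2^2\le16p\nu^2 .
\]
By Markov's inequality, the event
\[
\mathcal E=\{\|\hat g\|_2\le C+\theta\ \text{ and }\ x^*\in\mathcal L_\theta(\hat g)\}
\]
fails with probability at most $(16+15^2)p\nu^2/\theta^2=241p\nu^2/\theta^2$.

\emph{Second run.} Condition on the first run. For $x\in\mathcal K$ we have $\|P(x-x_0)\|_2\le2R$ and $\|(I-P)(x-x_0)\|_2\le2R/\sqrt p$, so $\omega(x)\le4R^2$. Also $M^{-1}\preceq I$ and $\operatorname{tr}M^{-1}\le k_h+1$, so $\E\ip{\tilde g_t}{M^{-1}\tilde g_t}\le G_2^2$. On $\mathcal E$ we have $x^*\in\mathcal K$, and Lemma~\ref{lem:regret} bounds the conditional excess risk by
\[
\frac2{T^2}\Big(4\mu R^2+\frac{T^3G_2^2}{2\mu}\Big)=\frac{2\sqrt8\,RG_2}{\sqrt T}\le13R\sqrt{k_h+1}\,\nu .
\]
Off $\mathcal E$, the output still lies in $\mathcal L_\theta(g')$ for some $g'$ with $\|g'\|_2\le2C$. Then $\lambda h(\bar x)-\lambda h(x^*)\le\theta R+4CR$, and so $F(\bar x)-F(x^*)\le7CR$. Since $7\cdot241\le1700$, the theorem follows. \qed

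\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first construct a random dataset whose mean is almost unpredictable from a private output. Fix an $(\alpha,\epsilon)$-RDP algorithm with $\alpha\ge2$, and denote its output by $\hat x$.

\begin{lemma}[Fingerprinting]\label{lem:finger}
Let $\eta\in(0,1]$ and let $K\ge6\alpha\epsilon/\eta^2$ be an integer. Let $\iota:\R^K\to\R^p$ be a linear isometry, and let $\|g_0\|_2\le C/2$. There is a random dataset of $n$ records of norm at most $C$ whose mean is $g_0+\Delta V$, where:
\begin{itemize}
\item[(i)] $\Delta$ is deterministic and $\Delta\ge\frac\eta{30}\min\{C,\sqrt K\nu\}$;
\item[(ii)] $V=\iota(\bar v)/\sqrt K$, and the coordinates of $\bar v$ are independent, symmetric and in $[-1,1]$;
\item[(iii)] $\|V\|_2\le1$ and $\E\|V\|_2^2\ge1/3$;
\item[(iv)] $\hat V=\E[V\mid\hat x]$ satisfies $\E\|\hat V\|_2\le\eta$.
\end{itemize}
\end{lemma}

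\begin{proof}
\emph{Construction.} Put
\[
\ell=\min\{n,\lfloor\alpha-1\rfloor\},\qquad J=\min\Big\{\lfloor n/\ell\rfloor,\ \Big\lfloor\eta\sqrt{K/(6\alpha\epsilon)}\Big\rfloor\Big\}\ge1 .
\]
Draw $\pi$ uniformly from $[-1,1]^K$. Given $\pi$, draw $v_1,\dots,v_J\in\{\pm1\}^K$ with independent entries and mean $\pi$. Let $\bar v$ be their average. For each $j$, the dataset contains a group of $\ell$ copies of $g_0+\frac{C}{2\sqrt K}\iota(v_j)$. All other records equal $g_0$. Thus $\Delta=CJ\ell/(2n)$.

If $J=\lfloor n/\ell\rfloor$, then $J\ell\ge n/2$. Otherwise $\ell=\lfloor\alpha-1\rfloor\ge\alpha/3$, and $J\ell\ge\frac\eta{15}\sqrt{K\alpha/\epsilon}$. This proves (i). Claim (ii) holds by construction, and (iii) follows from $\E\bar v_i^2\ge\E\pi_i^2=1/3$.

\emph{An identity.} Let $v_{-j}$ denote all the vectors except $v_j$. Laplace's rule of succession gives $\E[v_j\mid v_{-j}]=\frac1{J+1}\sum_{i\ne j}v_i$. So the vectors $z_j=v_j-\E[v_j\mid v_{-j}]$ satisfy $\bar v=\frac{J+1}{2J}\sum_jz_j$. Let $\chi(\hat x)$ be the unit vector along $\E[\bar v\mid\hat x]$, or $0$ if the latter vanishes. With $X_j=\ip{\chi(\hat x)}{z_j}$ we obtain
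\[
\sqrt K\,\E\|\hat V\|_2=\E\ip{\chi(\hat x)}{\bar v}=\frac{J+1}{2J}\sum_{j=1}^J\E X_j .
\]
By the choice of $J$, claim (iv) follows once we show
\begin{equation}\label{eq:score}
\E X_j\le\sqrt{6\alpha\epsilon}.
\end{equation}

\emph{Privacy.} Let $\hat x'$ be the output when group $j$ is replaced by copies of $g_0$, and let $X_j'=\ip{\chi(\hat x')}{z_j}$. Given $v_{-j}$ and $\hat x'$, the coordinates of $z_j$ are independent and centered, and each lies in an interval of length $2$. Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
\E e^{uX_j'}\le e^{u^2/2}\qquad(u\in\R).
\end{equation}
Let $\alpha'=\alpha/(\alpha-1)$. For the output laws $P,Q$ on neighboring datasets and any $\phi\ge0$, H\"older's inequality gives $\E_P\phi\le e^\epsilon(\E_Q\phi^{\alpha'})^{1/\alpha'}$. Iterate this $\ell$ times and use $(\alpha')^\ell\le e<3$. For datasets that differ in at most $\ell$ records, we get
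\[
\E_P\phi\le e^{\ell\epsilon}(\E_Q\phi^3)^{1/3}.
\]
Apply this to $\phi=e^{u\ip{\chi(\cdot)}{z_j}}$ with $v_1,\dots,v_J$ fixed, and then average over them. By Jensen's inequality and \eqref{eq:hoeffding},
\[
e^{u\E X_j}\le\E e^{uX_j}\le e^{\ell\epsilon}\big(\E e^{3uX_j'}\big)^{1/3}\le e^{\alpha\epsilon+3u^2/2}.
\]
Taking $u=\sqrt{2\alpha\epsilon/3}$ proves \eqref{eq:score}.
\end{proof}

\emph{Reduction.} Define $\Psi(U)=\|\mathcal S_\lambda(g_0+\Delta U)\|_2$. On the dataset of Lemma~\ref{lem:finger}, \eqref{eq:closed} gives $F(x^*)=-R\Psi(V)$. Conditioning on $\hat x$ and using \eqref{eq:closed} again,
\[
\E F(\hat x)=\E\big[\lambda\|\hat x\|_*-\ip{g_0+\Delta\hat V}{\hat x}\big]\ge-R\,\E\Psi(\hat V).
\]
The worst-case excess risk $\mathcal R$ of the algorithm therefore satisfies
\begin{equation}\label{eq:jensen}
\mathcal R\ge R\,\big(\E\Psi(V)-\E\Psi(\hat V)\big).
\end{equation}

Set
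\[
s_0=\min\{Np_1,\lfloor C^2/(4\lambda^2)\rfloor\},\qquad r=\min\{s_0,p_1\},\qquad N'=\lfloor s_0/r\rfloor,\qquad s'=rN'.
\]
Since $\lambda\le C/2$, we have
\[
1\le N'\le N,\qquad s/16\le s'\le s,\qquad \min\{s,p_1\}/8\le r\le\min\{s,p_1\}.
\]
Let $g_0$ equal $\lambda I_r$ in the upper left corner of each of the first $N'$ blocks, and $0$ elsewhere. Then $\|g_0\|_2=\lambda\sqrt{s'}\le C/2$ and $\Psi(0)=0$.

We apply Lemma~\ref{lem:finger} twice, with an absolute constant $\eta\le1/12$ fixed below. Both times $K\ge k/256$, so $c_0=\eta^2/1536$ ensures its hypothesis.

\emph{Flat directions.} Let $\iota$ map onto the symmetric matrices supported on the $N'$ corners. Then $K=s'(r+1)/2\ge k/256$. By the Lipschitz property, $\E\Psi(\hat V)\le\Delta\eta$.

Each positive eigenvalue $u$ of a corner of $V$ yields a singular value $\lambda+\Delta u$ of $g_0+\Delta V$. Applying this to $V$ and to $-V$ gives $\Psi(V)+\Psi(-V)\ge\Delta\|V\|_2$. The law of $V$ is symmetric and $\E\|V\|_2\ge\E\|V\|_2^2\ge1/3$, so $\E\Psi(V)\ge\Delta/6$. By \eqref{eq:jensen},
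\begin{equation}\label{eq:flat}
\mathcal R\ge R\Delta/12=\Omega\big(R\min\{C,\sqrt k\,\nu\}\big).
\end{equation}

\emph{Curved directions.} Put $\Gamma=\sqrt s\,p_2\nu^2/\lambda$. We claim that
\begin{equation}\label{eq:curved}
\mathcal R=\Omega\big(R\min\{C,\sqrt{sp_2}\,\nu,\Gamma\}\big).
\end{equation}
If $p_2<2r$, then $sp_2\le2k$ and this follows from \eqref{eq:flat}. Assume $p_2\ge2r$. Let $\iota$ place its coordinates in the $r\times(p_2-r)$ submatrices to the right of the $N'$ corners. Then $K=s'(p_2-r)\ge sp_2/32\ge k/32$.

For $U$ in the range of $\iota$, write the singular values of these submatrices as $\xi_i(U)/\sqrt{s'}$, $i=1,\dots,s'$. Then $\|U\|_2^2=\frac1{s'}\sum_i\xi_i(U)^2$. The nonzero rows in block $b\le N'$ of $g_0+\Delta U$ have Gram matrix $\lambda^2I_r+\Delta^2U_bU_b^\top$, where $U_b$ is the submatrix in that block. Hence
\[
\Psi(U)^2=\sum_{i=1}^{s'}\varphi\big(u_0\xi_i(U)\big)^2,\qquad u_0=\frac{\Delta}{\sqrt{s'}},\qquad
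\varphi(u)=\sqrt{\lambda^2+u^2}-\lambda=\frac{u^2}{\sqrt{\lambda^2+u^2}+\lambda}.
\]
The ratio $\varphi(u)/u$ increases and $\varphi(u)/u^2$ decreases, so for $\xi\ge0$,
\begin{equation}\label{eq:phi}
\min\{\xi,\xi^2\}\varphi(u_0)\le\varphi(\xi u_0)\le\max\{\xi,\xi^2\}\varphi(u_0).
\end{equation}

Let $\Psi_0=\sqrt{s'}\varphi(u_0)$. The function $y\mapsto\varphi(\sqrt y)^2=2\lambda^2+y-2\lambda\sqrt{\lambda^2+y}$ is convex. Jensen's inequality, \eqref{eq:phi} and $\|V\|_2\le1$ give
\[
\Psi(V)\ge\sqrt{s'}\,\varphi(u_0\|V\|_2)\ge\Psi_0\|V\|_2^2 .
\]
Thus $\E\Psi(V)\ge\Psi_0/3$.

To bound $\Psi(\hat V)$ we use a standard fact \cite[Theorem 4.4.5]{vershynin}. An $a\times a'$ matrix with independent centered entries in $[-1,1]$ has operator norm $O(\sqrt a+\sqrt{a'}+u)$ with probability at least $1-2e^{-u^2}$. Since $r\le p_2-r$, this and Lemma~\ref{lem:finger}(ii) imply $\E(\sqrt{s'}\|V_b\|_\op)^6\le c_1$ for an absolute constant $c_1$. The same bound holds for $\hat V_b$, by the conditional Jensen inequality. Using also $\|\hat V\|_2\le1$, we get
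\[
\E\frac1{s'}\sum_i\xi_i(\hat V)^6\le c_1,\qquad \E\frac1{s'}\sum_i\xi_i(\hat V)^2=\E\|\hat V\|_2^2\le\eta .
\]
By \eqref{eq:phi} and Cauchy--Schwarz,
\[
\E\Psi(\hat V)^2\le\Psi_0^2\;\E\frac1{s'}\sum_i\big(\xi_i(\hat V)^2+\xi_i(\hat V)^4\big)\le\Psi_0^2\big(\eta+\sqrt{c_1\eta}\big).
\]
Fix $\eta$ so that $\eta+\sqrt{c_1\eta}\le1/36$. Then $\E\Psi(\hat V)\le\Psi_0/6$. Since $\varphi(u)\ge\frac13\min\{u,u^2/\lambda\}$, inequality \eqref{eq:jensen} gives
\[
\mathcal R\ge\frac{R\Psi_0}6\ge\frac R{18}\min\Big\{\Delta,\frac{\Delta^2}{\lambda\sqrt s}\Big\}.
\]
Now $\Delta=\Omega(\min\{C,\sqrt{sp_2}\,\nu\})$ and $\lambda\sqrt s\le C$, which proves \eqref{eq:curved}.

\emph{Combining the bounds.} If $s=Np_1$, then $\sqrt{sp_2}\,\nu=\sqrt p\,\nu$. If $s=C^2/\lambda^2$, then $\sqrt{sp_2}\,\nu=\sqrt{C\Gamma}$. In both cases
\begin{equation}\label{eq:compare}
\min\{C,\sqrt p\,\nu,\Gamma\}\le\sqrt{sp_2}\,\nu\le\sqrt p\,\nu,
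\end{equation}
and in the second case this holds with $\min\{C,\Gamma\}$ on the left. So \eqref{eq:curved} gives $\mathcal R=\Omega(R\min\{C,\sqrt p\,\nu,\Gamma\})$. Averaging this with \eqref{eq:flat} proves \eqref{eq:lower}. \qed

\section{Proofs of Propositions~\ref{prop:approx} and~\ref{prop:constraint}}
\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $L=\log(1/\delta)\ge\log16$. For the upper bound, use Corollary~\ref{cor:upper} with $\alpha=1+2L/\epsilon'$ and $\epsilon=\epsilon'/2$, and convert by Lemma~\ref{lem:basic}.

For the lower bound, repeat Appendix~\ref{app:lower} with $\alpha=1+L/(2\epsilon')\ge2$ and $\epsilon=2\epsilon'$. Then $L\le\alpha\epsilon\le2L\le c_0k$ and $\alpha/\epsilon\ge L/(2\epsilon')^2$. Privacy was used only for \eqref{eq:score}, which we now prove under $(\epsilon',\delta)$-DP.

We have $\ell\epsilon'\le L/2$ and $\ell\le n$. Applying the definition of DP $\ell$ times and then \eqref{eq:hoeffding}, we get for $u\ge0$
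\[
\Pr[X_j>u]\le e^{\ell\epsilon'}\big(\Pr[X_j'>u]+\ell\delta\big)\le e^{(L-u^2)/2}+n\sqrt\delta .
\]
Since $X_j\le2\sqrt p$, integrating from $\sqrt L$ gives
\[
\E X_j\le\sqrt L+L^{-1/2}+2n\sqrt{p\delta}\le2\sqrt L\le\sqrt{6\alpha\epsilon}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constraint}]
Apply Lemma~\ref{lem:finger} with $g_0=0$, with $\eta$ as in Appendix~\ref{app:lower}, and with $\iota$ filling the first $\lfloor s\rfloor$ rows. Then $K\ge sp_2/2\ge k/2$. The matrix $V$ has rank at most $s$, so $RV/\|V\|_2$ is feasible when $V\ne0$. The optimal value is therefore $-R\Delta\|V\|_2$. The expected value attained by the algorithm is $-\Delta\E\ip{\hat V}{\hat x}\ge-R\Delta\eta$. The expected excess risk is at least $R\Delta(1/3-\eta)$, and Lemma~\ref{lem:finger}(i) completes the proof.
\end{proof}

\end{document}
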